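# A monotone affine scaling method with an iteration bound polylogarithmic in the number of constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** An affine scaling method is proposed for minimizing a smooth function of $n$ variables subject to $m$ linear inequalities. It uses the Newton step of Coleman and Li for the complementarity conditions, with the trust region elongated by a fixed factor along the constraints whose multiplier estimates are negative. There is no barrier term and no centering step, and the objective decreases monotonically. The constraint matrix is assumed to have rank $n$ and the initial level set to be compact. Nondegeneracy is not assumed.

The main result concerns linear and convex quadratic programs. From every interior starting point, relative accuracy $\epsilon$ is reached in $O(n\log^2(R/\epsilon))$ iterations, provided a damping parameter is a sufficiently large constant multiple of $\log(R/\epsilon)$. Here $R=m(1+\Delta/d_0)$, where $\Delta$ is the diameter of the level set and $d_0$ is the initial distance to the boundary. An iteration costs two factorizations and $O(\log(R/\epsilon))$ further solves. Without damping the bound is $O(m\log(R/\epsilon))$; if the elongation is removed as well, exponentially many iterations can be needed. For nonconvex objectives with Lipschitz gradients, a bound for approximate Kuhn–Tucker points is obtained with the same dependence on $n$ and $m$ but polynomial dependence on $1/\epsilon$.

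**Key words.** affine scaling – trust region – interior point method – monotone method – iteration complexity

## 1. Introduction

Affine scaling [7] is the simplest interior point strategy. It decreases the objective over a region shaped by the current slacks, and it never gives back any of this decrease in order to recenter. This is particularly useful for nonconvex problems, where the computed point should be no worse than the initial one. The weakness of the strategy is its behavior near the boundary: an affine scaling trajectory can pass close to every vertex of a Klee–Minty cube [13].

We consider the problem

$$\min_{x\in\Re^n} f(x)\quad\text{subject to}\quad Ax\ge b, \tag{1}$$

where $A^T=[a_1,\dots,a_m]$, the feasible region is denoted by $\mathcal F$, and a point $x_0$ with $Ax_0>b$ is given. Coleman and Li [5] analyze a monotone trust region and affine scaling method, TRAM, for (1). They prove convergence under a nondegeneracy assumption, remark that affine scaling lacks polynomial convergence properties, and close by asking about other multiplier updates. One device in TRAM is the starting point of this paper. When a nearly binding constraint has a negative multiplier estimate, the trust region is elongated along its normal. In [5] this serves to obtain dual feasibility in the limit.

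Several polynomial variants of affine scaling are known. The primal-dual method of Monteiro, Adler and Resende [14] needs $O(m\log^2(1/\epsilon))$ iterations, and the Dikin-type method of [10] needs $O(m\log(1/\epsilon))$. The cone methods of [3,15,17] need $O(\sqrt m\log(1/\epsilon))$. These bounds require a start in a neighborhood of the central path. Monotonicity can also be combined with a potential function [2].

All of these bounds grow as a power of $m$. For methods which follow the logarithmic central path this is unavoidable, because redundant constraints with $\log m=O(n)$ can force that path to make about $2^n$ turns [6]. Interior point bounds that depend essentially on $n$ alone are obtained by changing the barrier, as in the methods of Vaidya [19] and of Lee and Sidford [12]. These compute leverage scores and recenter.

The main objective of this paper is to show that plain descent steps suffice for such a bound. We apply a fixed elongation to all constraints with negative multiplier estimates, take the multipliers from the Newton equations, and let the slacks move more slowly than the multipliers. For convex quadratic programs with a compact level set, the resulting method needs $O(n\log^2(R/\epsilon))$ iterations from any interior point (Theorem 3). Both $m$ and the closeness of $x_0$ to the boundary enter only through $\log R$. We know of no earlier affine scaling method whose bound is polylogarithmic in $m$. The bound is larger than the $\tilde O(\sqrt n\log(1/\epsilon))$ of [12], but it requires no barrier, centering, or leverage scores.

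The central estimate (Theorem 1) does not use convexity, and it also yields a complexity bound for nonconvex problems (Theorem 2). As for barrier methods [9], that bound is polynomial in $1/\epsilon$. A polynomial dependence on $\log(1/\epsilon)$ is not expected even for nonconvex quadratics [8].

Some ingredients have a history. Barrier-free Newton methods with multipliers bounded from below are studied in [1]. For fixed $x$, our multiplier update is a form of damped reweighted least squares [16], and raising the weights of offending constraints is the idea behind Clarkson's algorithm [4]. Rank-one determinant arguments like the one in Theorem 1 are familiar from the rounding of polytopes [11].

The method is described in §2. Global convergence is established in §3 and polynomial convergence in §4. Concluding remarks are given in §5. All operation counts refer to exact arithmetic.

## 2. The proposed method

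Let $s(x)=Ax-b$ and $s_k=s(x_k)$. The method maintains $s_k>0$ and multipliers $\lambda_k>0$. The multipliers need not satisfy the dual equations. Define

$$D_k=\operatorname{diag}(s_k),\quad C_k=\operatorname{diag}(\lambda_k),\quad w_k=D_k\lambda_k,\quad W_k=s_k^T\lambda_k,\quad r_k=\nabla f_k-A^T\lambda_k .$$

Within one iteration we often omit $k$, use the subscript $i$ for components, and mark the next iterate with a superscript $+$. The following assumption is made throughout.

**(AS.0)** The matrix $A$ has rank $n$, $f$ is continuously differentiable on $\mathcal F$, and $\mathcal L=\{x\in\mathcal F: f(x)\le f(x_0)\}$ is compact.

Let $B_k$ be a positive semidefinite approximation to the Hessian, and let $S_k$ be a positive diagonal scaling. The step $p_k$ and the multiplier estimate $\hat\lambda_k$ are defined by

$$(B_k+A^TC_kS_k^{-1}A)\,p_k=-\nabla f_k,\qquad \hat\lambda_k=-C_kS_k^{-1}Ap_k. \tag{2}$$

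When $S_k=D_k$ and $B_k=\nabla^2f_k$, this is the Newton step used in [5] for the equations $\nabla f=A^T\lambda$, $D\lambda=0$. We fix a parameter $K\ge1$ and take

$$S_k=K^{-1}\operatorname{diag}(\rho_is_i),\qquad \rho_i\in\{1,4\}. \tag{3}$$

Let $v_i=\hat\lambda_i/\lambda_i$. The intention is that $\rho_i=4$ exactly when $v_i<0$. We call $i$ *misclassified* if $\rho_i=1$ and $v_i<0$, or if $\rho_i=4$ and $v_i>0$. When no index is misclassified, $p_k$ minimizes $\nabla f_k^Td+\frac12d^TB_kd$ over a trust region of the form

$$\sum_i\frac{\lambda_i}{s_i}\Big[(a_i^Td)_-^2+\tfrac14(a_i^Td)_+^2\Big]\le \text{const}.$$

Each constraint thus allows twice as much movement away from it as toward it. Only approximate consistency is needed.

**(AS.1)** Every misclassified index satisfies $|v_i|\le 1/10$.

---

**EASM.** Let $K\ge1$, $0\le\xi\le1$, $s(x_0)>0$ and $\lambda_0>0$. For $k=0,1,\dots$

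*Step 1.* Choose $B_k$. Compute $p_k$ and $\hat\lambda_k$ from (2) and (3) so that (AS.1) holds.

*Step 2.* Set $\alpha_k=1/(4\max\{1,\|v_k\|_\infty\})$.

*Step 3.* Set

$$x_{k+1}=x_k+\alpha_kp_k,\qquad \lambda_{k+1}=(1-\alpha_k)\lambda_k+\alpha_k\hat\lambda_k+\xi\lambda_0 . \tag{4}$$

**Fig. 1.** An elongated affine scaling method

---

We use two settings. The *plain setting* is $K=1$, $\xi=0$. The *damped setting* has $\xi=2^{-K}$, where $K$ will be logarithmic in the required accuracy.

From (2)–(4),

$$s_i^+=s_i\Big(1-\frac{\alpha\rho_iv_i}{K}\Big),\qquad \lambda_i^+=\lambda_i(1-\alpha+\alpha v_i)+\xi\lambda_{0,i}. \tag{5}$$

Since $\alpha\le\frac14$ and $\alpha|v_i|\le\frac14$, condition (AS.1) gives $s^+\ge\frac34s$ and $\lambda^+\ge\frac12\lambda$. The iterates therefore remain interior. Using (5) and $\nabla f+Bp=A^T\hat\lambda$, we obtain

$$E\stackrel{\rm def}{=}-\nabla f^Tp=p^TBp+\frac1K\sum_i\rho_iw_iv_i^2, \tag{6}$$

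$$r^+=(1-\alpha)r+(\nabla f^+-\nabla f-\alpha Bp)-\xi A^T\lambda_0, \tag{7}$$

$$W^+=(1-\alpha)W+\alpha\sum_iw_i\Big[v_i-\frac{\rho_i}{K}\big((1-\alpha)v_i+\alpha v_i^2\big)\Big]+\xi\lambda_0^Ts^+ . \tag{8}$$

The matrix $B_k$ must yield sufficient decrease and a reasonable prediction of the gradient. Let $\chi>0$ be fixed.

**(AS.2)** $f_k-f_{k+1}\ge\frac12\alpha_kE_k$ and $\|\nabla f_{k+1}-\nabla f_k-\alpha_kB_kp_k\|_2^2\le\chi\alpha_k^2E_k$.

By (6), this condition holds if $f$ is a convex quadratic and $B_k=\nabla^2f$. It also holds with $B_k=LI$ and $\chi=4L$ whenever $\nabla f$ is $L$-Lipschitz on $\mathcal F$, whether or not $f$ is convex. Any other positive semidefinite matrix may be tried first. Under (AS.2) the method is monotone and its iterates stay in $\mathcal L$.

The scaling depends on signs which depend on the scaling. Lemma 1 shows how to resolve this with two factorizations.

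**Lemma 1.** *Let $\Omega=KCD^{-1}$, $M=B+A^T\Omega A$ and $E^0=\nabla f^TM^{-1}\nabla f$. Put $q_0=0$ and*

$$q_{j+1}=M^{-1}\big(-\nabla f+\tfrac34A^T\Omega(Aq_j)_+\big).$$

*Set $\rho_i=4$ if $a_i^Tq_l>0$ and $\rho_i=1$ otherwise, and solve (2). Then every misclassified index satisfies*

$$|v_i|\le4\,(3/4)^l\sqrt{KE^0/w_i}.$$

*Moreover, $E^0\le E$.*

*Proof.* Let $\|q\|_M^2=q^TMq$. Since $A^T\Omega A\preceq M$, the map $q_j\mapsto q_{j+1}$ is a contraction in this norm with factor $3/4$. Hence $\|q_{l+1}-q_l\|_M\le(3/4)^l\sqrt{E^0}$.

The matrix $M_S$ of (2) satisfies $\frac14M\preceq M_S\preceq M$, which gives $E^0\le E$. By the choice of the $\rho_i$, we have $M_S(q_l-p)=M(q_l-q_{l+1})$. Therefore $\|q_l-p\|_M\le4(3/4)^l\sqrt{E^0}$.

If $i$ is misclassified, then $(a_i^Tp)(a_i^Tq_l)\le0$. Thus

$$|v_i|\le \frac K{s_i}\,|a_i^T(p-q_l)|\le\sqrt{K/w_i}\;\|p-q_l\|_M .\qquad\square$$

## 3. Global convergence

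The difficulty with affine scaling is that the stepsizes can collapse. We show that this cannot persist in EASM. Define

$$t_k=\sum_{j<k}\alpha_j .$$

Let $\Gamma$ be any number with $\lambda_0^Ts(x)\le\Gamma$ on $\mathcal L$, and let $R=\Gamma/\min_iw_{0,i}$. Then

$$R\ge m\ge n,\qquad \sum_i s_i(x)/s_{0,i}\le R\quad\text{for all }x\in\mathcal L. \tag{9}$$

Lemma 2 states the effect of the elongation. The product $s_i^K\lambda_i^2$ gains from any movement of the $i$th slack, in either direction.

**Lemma 2.** *If (AS.1) holds, then for every $i$,*

$$K\log\frac{s_i^+}{s_i}+2\log\frac{\lambda_i^+}{\lambda_i}\;\ge\;\frac25\alpha|v_i|-4\alpha . \tag{10}$$

*Proof.* Let $z=\alpha|v_i|\le\frac14$. We use (5), Bernoulli's inequality, and $\log(1-y)\ge-y/(1-y)$.

If $\rho_i=1$ and $v_i\ge0$, then $(s_i^+/s_i)^K\ge1-z$ and $\lambda_i^+/\lambda_i\ge(1-\alpha)(1+z)$. The left side of (10) is then at least

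$$\log\big[(1-z)(1+z)^2\big]-4\alpha .$$

If $\rho_i=4$ and $v_i\le0$, then $(s_i^+/s_i)^K\ge1+4z$ and $\lambda_i^+/\lambda_i\ge(1-z)(1-\frac43\alpha)$. The left side is then at least

$$\log\big[(1+4z)(1-z)^2\big]-4\alpha .$$

Both logarithms are concave in $z$, vanish at $z=0$, and are at least $\log\frac98>\frac1{10}$ at $z=\frac14$. Hence both are at least $\frac25z$.

If $i$ is misclassified, then $z\le\alpha/10$. The left side is at least

$$\log(1-0.4\alpha)+2\log(1-1.1\alpha)\ge-3.5\alpha\ge\tfrac25z-4\alpha.\qquad\square$$

Summing (10) over the constraints gives a bound proportional to $m$. To replace $m$ by $n$, we construct an ellipsoid whose width along each normal $a_i$ is at most a constant multiple of the slack. Every short step enlarges its volume. The ellipsoid appears only in the proof.

**Theorem 1.** *Assume that (AS.0) and (AS.1) hold and that $x_0,\dots,x_k\in\mathcal L$.*

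*(a) If $\lambda_k\le G\lambda_0$, then $k\le44\,mt_k+10m(K\log R+2\log G)$.*

*(b) In the damped setting, if $\lambda_j\le2^K\lambda_0$ for all $j\le k$, then*

$$k\le2^{19}\,n\,\big(t_k+K\log(16R)\big).$$

*Proof.* (a) Summing (10) over the iterations and using (9), we have for each $i$

$$\tfrac25\sum_{j<k}\alpha_j|v_{j,i}|\le4t_k+K\log R+2\log G .$$

By Step 2, $\frac14\le\alpha_j+\sum_i\alpha_j|v_{j,i}|$. Summing this inequality over $j$ gives (a).

(b) Define

$$y_{j,i}=s_{j,i}^2\left(\frac{\lambda_{j,i}}{\xi\lambda_{0,i}}\right)^{4/K}.$$

Since $2^{-K}\lambda_0\le\lambda_j\le2^K\lambda_0$, and by (10),

$$s_i^2\le y_i\le2^8s_i^2,\qquad y_i^+\ge e^{-8\alpha/K}\Big(1+\frac{4\alpha|v_i|}{5K}\Big)y_i . \tag{11}$$

Write $d=\alpha p$ for the step taken. Define positive definite matrices by

$$\Sigma_0=(A^TD_0^{-2}A)^{-1},\qquad \Sigma^+=e^{-8\alpha/K}\Big(\Sigma+\frac K5\,dd^T\Big).$$

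We claim that

$$a_i^T\Sigma_ja_i\le y_{j,i}\quad\text{for all } i \text{ and all } j\le k. \tag{12}$$

This holds for $j=0$, because $a_i^T\Sigma_0a_i\le s_{0,i}^2$. By (5) and $\alpha|v_i|\le\frac14$,

$$\frac K5(a_i^Td)^2=\frac{\rho_i^2\alpha^2v_i^2}{5K}\,s_i^2\le\frac{4\alpha|v_i|}{5K}\,y_i .$$

Together with (11), this proves (12) by induction.

Next we follow the determinant, which satisfies

$$\det\Sigma^+=e^{-8n\alpha/K}\Big(1+\frac K5\,d^T\Sigma^{-1}d\Big)\det\Sigma .$$

Call an iteration *short* if $\alpha<\frac14$. In a short iteration some index has $\alpha|v_i|=\frac14$, so $|a_i^Td|\ge s_i/(4K)$. By the Cauchy–Schwarz inequality, (12) and (11),

$$d^T\Sigma^{-1}d\ge\frac{(a_i^Td)^2}{a_i^T\Sigma a_i}\ge\frac1{2^{12}K^2}.$$

If $k_s$ of the first $k$ iterations are short, it follows that

$$\log\det(\Sigma_0^{-1}\Sigma_k)\ge\frac{k_s}{2^{15}K}-\frac{8nt_k}{K}.$$

On the other hand, (12), (11) and (9) give

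$$\operatorname{tr}(\Sigma_0^{-1}\Sigma_k)=\sum_i\frac{a_i^T\Sigma_ka_i}{s_{0,i}^2}\le2^8R^2 .$$

The eigenvalues of $\Sigma_0^{-1}\Sigma_k$ are positive, so $\log\det(\Sigma_0^{-1}\Sigma_k)\le2n\log(16R)$. Thus

$$k_s\le2^{18}nt_k+2^{16}nK\log(16R).$$

At most $4t_k$ iterations are not short, and (b) follows. $\square$

If all the steps lie in the range of a matrix $Z$ with $n'$ independent columns, the proof of (b) applies to $AZ$. Then $n$ may be replaced by $n'$, although the algorithm does not know $Z$.

The next theorem applies these estimates to nonconvex problems. Let $\Delta$ denote the diameter of $\mathcal L$, and let $f_*$ be the minimum of $f$ on $\mathcal F$. Constants in $O(\cdot)$ are absolute, and $c_0$ denotes a sufficiently large absolute constant.

**Theorem 2.** *Assume that (AS.0), (AS.1) and (AS.2) hold, and let $0<\epsilon\le\frac12$. Take $\Gamma$ so large that also*

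$$f_0-f_*\le\Gamma,\qquad \chi\Delta^2\le\Gamma,\qquad \|A^T\lambda_0\|_2^2\le\chi\Gamma,\qquad \|\nabla f(x)\|_2^2\le\chi\Gamma\ \text{ on }\mathcal L .$$

*Consider the approximate Kuhn–Tucker conditions*

$$s_k^T\lambda_k\le\epsilon\Gamma,\qquad\|\nabla f_k-A^T\lambda_k\|_2^2\le4\epsilon\chi\Gamma. \tag{13}$$

*(a) In the plain setting, (13) holds for some $k=O(m(\epsilon^{-1}+\log R))$. Every limit point of $\{x_k\}$ is a Kuhn–Tucker point of (1).*

*(b) In the damped setting with $K\ge c_0\log(R/\epsilon)$, (13) holds for some $k=O(nK(\epsilon^{-1}+\log R))$.*

*Proof.* Let $\theta_0=0$ and $\theta_{k+1}=(1-\alpha_k)\theta_k+\xi$, so that $0\le\theta_k\le k\xi$. Put

$$\bar r_k=r_k+\theta_kA^T\lambda_0,\qquad \Phi_k=W_k+\|\bar r_k\|_2^2/\chi .$$

By (7), $\bar r^+=(1-\alpha)\bar r+(\nabla f^+-\nabla f-\alpha Bp)$. Convexity of the squared norm and (AS.2) give

$$\|\bar r^+\|_2^2\le(1-\alpha)\|\bar r\|_2^2+\chi\alpha E .$$

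The bracket in (8) is at most $3|v_i|\le\frac12+\frac92v_i^2$. Also $\sum_iw_iv_i^2\le KE$ by (6), and $\alpha E\le2(f-f^+)$ by (AS.2). Hence

$$\Phi^+\le(1-\alpha/2)\Phi+11K(f-f^+)+\xi\Gamma. \tag{14}$$

Since $\Phi_0\le5\Gamma$, whenever $k\xi\le1$ we have

$$\Phi_k+\tfrac12\sum_{j<k}\alpha_j\Phi_j\le17K\Gamma. \tag{15}$$

For such $k$,

$$\|A^T\lambda_k\|_2=\|\nabla f_k-\bar r_k+\theta_kA^T\lambda_0\|_2\le7K\sqrt{\chi\Gamma}.$$

Therefore $\lambda_k^Ts_0=W_k+(A^T\lambda_k)^T(x_0-x_k)\le24K\Gamma$, which implies

$$\lambda_k\le24KR\,\lambda_0 . \tag{16}$$

By (15), once $t_k\ge34K/\epsilon$, some $j<k$ has $\Phi_j\le\epsilon\Gamma$.

(a) Here $\bar r_k=r_k$, and (15) and (16) hold for all $k$. Theorem 1(a) gives the iteration bound and shows that $t_k\to\infty$. By (14), $\Phi_k+11f_k$ is nonincreasing, so $\Phi_k$ converges. By (15) its limit is zero. The multipliers are positive and bounded, so every limit point is a Kuhn–Tucker point.

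(b) Let $T=\lceil2^{19}nK(34/\epsilon+\log(16R))\rceil$. Since $n\le R$ and $R/\epsilon\le e^{K/c_0}$, a large $c_0$ ensures that $T\xi\le\sqrt\epsilon$ and $24KR\le2^K$. By (16) and Theorem 1(b), $t_T\ge34K/\epsilon$. Hence some $j<T$ has $\Phi_j\le\epsilon\Gamma$. For this $j$,

$$\|r_j\|_2\le\|\bar r_j\|_2+T\xi\sqrt{\chi\Gamma}\le2\sqrt{\epsilon\chi\Gamma}.\qquad\square$$

## 4. Polynomial convergence

In this section $f$ is a convex quadratic, possibly linear, and $B_k=\nabla^2f$. We take $\Gamma$ such that

$$\lambda_0^Ts(x)\le\Gamma\quad\text{and}\quad\nabla f_0^T(x-x')\le\Gamma\qquad\text{for all }x,x'\in\mathcal L. \tag{17}$$

Any $\lambda_0>0$ is allowed. For a concrete choice, suppose that $\nabla f_0\neq0$, and let $d_0$ be the distance from $x_0$ to the boundary of $\mathcal F$. Since $s_i(x)/s_{0,i}\le1+\Delta/d_0$ on $\mathcal L$, we may take

$$\lambda_{0,i}=\frac{d_0\|\nabla f_0\|_2}{m\,s_{0,i}},\qquad\Gamma=\|\nabla f_0\|_2\,(d_0+\Delta),\qquad R=m\Big(1+\frac\Delta{d_0}\Big). \tag{18}$$

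Accuracy is measured relative to $\Gamma$. Lemma 3 shows that the error decays exponentially in $t_k/K$, apart from a term due to $\xi$.

**Lemma 3.** *Assume that (AS.0), (AS.1) and (17) hold. Then*

$$f_k-f_*\le\big(5e^{-t_k/(2K)}+3k\xi\big)K\Gamma .$$

*If $k\xi\le1$, then $\lambda_k\le9KR\,\lambda_0$.*

*Proof.* Since $r=A^T(\hat\lambda-\lambda)-Bp$ and $B\succeq0$,

$$Kr^T(x^+-x)\le\alpha\sum_iw_i\rho_i(v_i-v_i^2).$$

Add this inequality to (8), and write $h=1/K$. This gives

$$W^++Kr^T(x^+-x)\le(1-\alpha)W+\alpha\sum_iw_i\beta_i+\xi\Gamma,$$

where

$$\beta_i=v_i+\rho_i\big[(1-h)v_i-v_i^2+\alpha h(v_i-v_i^2)\big].$$

If $\rho_i=1$, then $\beta_i\le(1-h/2)^2+h/4\le1-h/2$. If $\rho_i=4$, then $v_i\le\frac1{10}$ by (AS.1), so $\beta_i\le5\max\{v_i,0\}\le\frac12\le1-h/2$. Hence

$$W^++Kr^T(x^+-x)\le\Big(1-\frac\alpha{2K}\Big)W+\xi\Gamma. \tag{19}$$

To handle the residual, define

$$\ell_k=\max_{x\in\mathcal L}r_k^T(x_k-x),\qquad \omega_k=\max_{x,x'\in\mathcal L}r_k^T(x'-x),\qquad V_k=W_k+K(\ell_k+\omega_k).$$

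Then $0\le\ell_k\le\omega_k$. By (17), $\omega_0\le2\Gamma$ and so $V_0\le5K\Gamma$.

For a quadratic, (7) reads $r^+=(1-\alpha)r-\xi A^T\lambda_0$. The function $\lambda_0^TAx$ varies by at most $\Gamma$ on $\mathcal L$, and $\max_{x'\in\mathcal L}r^T(x^+-x')\ge0$. Therefore

$$\ell^+\le\ell+r^T(x^+-x)+\xi\Gamma,\qquad\omega^+\le(1-\alpha)\omega+\xi\Gamma .$$

Combining these with (19), and using $\ell+(1-\alpha)\omega\le(1-\alpha/2)(\ell+\omega)$, we get

$$V^+\le\Big(1-\frac\alpha{2K}\Big)V+3K\xi\Gamma .$$

Thus $V_k\le(5e^{-t_k/(2K)}+3k\xi)K\Gamma$. For a solution $x_*$, convexity gives

$$f_k-f_*\le\nabla f_k^T(x_k-x_*)=\lambda_k^T(s_k-s(x_*))+r_k^T(x_k-x_*)\le W_k+\ell_k\le V_k .$$

Finally, $\nabla f_k^T(x_0-x_k)\le f_0-f_k\le\nabla f_0^T(x_0-x_k)\le\Gamma$. If $k\xi\le1$, it follows that

$$\lambda_k^Ts_0=W_k+(\nabla f_k-r_k)^T(x_0-x_k)\le V_k+\Gamma\le9K\Gamma .$$

This gives the bound on $\lambda_k$. $\square$

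We can now prove the main result.

**Theorem 3.** *Let $f$ be a convex quadratic and $B_k=\nabla^2f$. Assume that (AS.0), (AS.1) and (17) hold, and let $0<\epsilon\le\frac12$. Stop EASM at the first $k$ with $t_k\ge2K\log(10K/\epsilon)$.*

*(a) In the plain setting, $k=O(m\log(R/\epsilon))$.*

*(b) In the damped setting with $K\ge c_0\log(R/\epsilon)$, $k=O(nK^2)$. In particular, $K=\lceil c_0\log(R/\epsilon)\rceil$ gives*

$$k=O\big(n\log^2(R/\epsilon)\big).$$

*In both cases $f_0\ge f_1\ge\dots\ge f_k$ and $f_k-f_*\le\epsilon\Gamma$. At each iteration, Lemma 1 yields (AS.1) with $l=O(K+\log(R/\epsilon))$.*

*Proof.* (a) By Lemma 3, Theorem 1(a) applies with $G=9R$. Hence the method stops within $O(m\log(R/\epsilon))$ iterations. Lemma 3 then gives $f_k-f_*\le\epsilon\Gamma$.

(b) Let

$$T=\big\lceil2^{19}nK\big(2\log(10K/\epsilon)+\log(16R)\big)\big\rceil=O(nK^2).$$

Since $n\le R$ and $R/\epsilon\le e^{K/c_0}$, a large $c_0$ ensures that $6KT\xi\le\epsilon$ and $9KR\le2^K$. By Lemma 3, $\lambda_j\le2^K\lambda_0$ for all $j\le T$. If $T$ iterations are performed, Theorem 1(b) gives $t_T\ge2K\log(10K/\epsilon)$. So the method stops at some $k\le T$, and Lemma 3 gives

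$$f_k-f_*\le\Big(\frac{\epsilon}{2K}+\frac{\epsilon}{2K}\Big)K\Gamma=\epsilon\Gamma .$$

It remains to bound $l$. Consider an iteration $j$ before termination, and let $\underline w=\min_iw_{j,i}$. Summing (10) gives

$$K\log(s_{j,i}/s_{0,i})+2\log(\lambda_{j,i}/\lambda_{0,i})\ge-4t_j\ge-8K\log(10K/\epsilon).$$

In case (a) we have $K=1$ and $\lambda_j\le9R\lambda_0$. In case (b) we have $2^{-K}\lambda_0\le\lambda_j\le2^K\lambda_0$. Either way, $\log(\Gamma/\underline w)\le O(K+\log(R/\epsilon))$.

In the notation of Lemma 1, $|a_i^Tq_1|\le s_i\sqrt{E^0/(K\underline w)}$. Hence $x+\tau q_1$ is feasible for $\tau=\min\{1,\sqrt{K\underline w/E^0}\}$. This point decreases $f$ by at least $\tau E^0/2$, so $\tau E^0\le2\Gamma$. Thus $E^0\le\max\{2\Gamma,\,4\Gamma^2/(K\underline w)\}$, and Lemma 1 gives the stated value of $l$. $\square$

If the factor 4 in (3) is replaced by 1, the plain setting uses the classical primal-dual affine scaling direction of [14]. The next theorem shows that part (a) then fails, whatever the stepsizes. The argument is in the spirit of [13], and it uses the sawtooth approximation of a parabola [20].

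**Theorem 4.** *For each $N\ge1$ there are a linear program with $n=N+1$ and $m=3N$, and a starting pair with $\Gamma=2$ and $\log R=O(N)$, having the following property. Suppose that (2)–(4) are used with $K=1$, $\xi=0$, all $\rho_i=1$, and any stepsizes $\alpha_k\in(0,1]$ which keep $s_k$ and $\lambda_k$ positive. Then $f_k-f_*>\frac14$ for all $k\le2^{N-3}$.*

*Proof.* The variables are $u_0,\dots,u_N$. For $j=1,\dots,N$ the constraints are

$$2u_{j-1}-u_j\ge0,\qquad 2-2u_{j-1}-u_j\ge0,\qquad u_j\ge0 .$$

They imply that all variables lie in $[0,1]$. Let $z=u_0-\sum_{j=1}^N4^{-j}u_j$ and $\phi(u)=u(1-u)$. At a feasible point,

$$4\phi(u_{j-1})\ge u_j+\phi(u_j),$$

with equality when $u_j=2\min\{u_{j-1},1-u_{j-1}\}$. Summing with weights $4^{-j}$ shows that $z\ge u_0^2$. It also shows that for each $\tau\in[0,1]$ some feasible point has $u_0=\tau$ and $z\le\tau^2+4^{-N-1}$.

Take $f=z-2u_0$. Then $f_*=-1$ and $f-f_*\ge(1-u_0)^2$.

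The function $z$ is a nonnegative combination of slacks:

$$z=\sum_{j=1}^N2\cdot4^{-j}(2u_{j-1}-u_j)+4^{-N}u_N .$$

Let $\eta=4^{-N}/(2N+1)$. Obtain $\lambda_0$ by adding $(\eta,\eta,2\eta)$ to these coefficients on each triple of constraints. Then $\lambda_0^Ts=z+2N\eta$ identically, so $A^T\lambda_0=\nabla z$ and $\Gamma=2$ satisfies (17). Start with all variables equal to $\eta$. Then $W_0\le4^{-N}$ and $R\le2/\eta^2$.

Join consecutive primal-dual iterates by segments. Along each segment $w_i$ is multiplied by $(1-\alpha v_i)(1-\alpha+\alpha v_i)\le(1-\alpha/2)^2$. Hence $W\le4^{-N}$ on the whole path. By (7), at each point of the path $A^T\lambda=\nabla(z-2\tau u_0)$ for some $\tau\in[0,1]$. Weak duality gives

$$z-2\tau u_0\le-\tau^2+4^{-N-1}+4^{-N},$$

and so $z-u_0^2\le\frac54\,4^{-N}$ on the path.

If a step changes $u_0$ by $\sigma$, then $z-u_0^2\ge\sigma^2/4$ at its midpoint. Therefore $|\sigma|\le\sqrt5\,2^{-N}$. After at most $2^{N-3}$ steps, $u_0\le\eta+\sqrt5/8<\frac12$. $\square$

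Finally, when $m$ is not much larger than $n$, another multiplier update attains the classical $\sqrt m$ bound for linear programs. Let $f(x)=c^Tx$ with $c\ne0$, and let $K=1$ and $B_k=0$. Maintain weights $w_k\in(0,1]^m$ and use $\lambda_k=D_k^{-1}w_k$ in (2). An iteration is as follows.

1. Set $x_{k+1}=x_k+\eta_kp_k$, where $\eta_k>0$ is chosen so that $\delta=\eta_kD_k^{-1}Ap_k$ has $\|\delta\|_\infty=\frac14$.
2. Select one index $i$ with $|\delta_i|=\frac14$, and replace its weight by $\min\{1,\frac{35}{32}w_i\}$.

In place of (AS.1), we require $|\delta_i|\le\zeta_k=1/(8(k+1)^2)$ for every misclassified index. By (6), $\eta_k^2E_k\le m/16$. Lemma 1 therefore meets this requirement with $l=O(\log(2m(k+1)/\min_iw_{0,i}))$. The analysis sums multiplier estimates over the iterations, as in [18].

**Theorem 5.** *Assume that (AS.0) holds and that $\sum_iw_{0,i}\,s_i(x_*)/s_{0,i}\le m$ for a solution $x_*$. Let $0<\epsilon\le\frac12$. The above iteration is monotone, and it reaches $f_k-f_*\le\epsilon(f_0-f_*)$ within*

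$$O\Big(\sqrt m\,\log(1/\epsilon)+\sum_i\log(1/w_{0,i})\Big)$$

*iterations.*

At the analytic center the hypothesis holds with all $w_{0,i}=1$. At any interior point it holds with $w_{0,i}=s_{0,i}/U_i$, where $U_i\ge\max\{s_{0,i},s_i(x_*)\}$.

*Proof.* If $i$ is not misclassified, then $(1+\delta_i)(1-2\delta_i/\rho_i)$ is at least 1, and it is at least $\frac{35}{32}$ when $|\delta_i|=\frac14$. If $i$ is misclassified, then $|\delta_i|\le\zeta_k$ and $w_i^+=w_i$. In all cases,

$$\frac{w_i^+}{1+\delta_i}\le(1+2\zeta_k)w_i+2\nu_i,\qquad\text{where }\nu_i=-w_i\delta_i/\rho_i. \tag{20}$$

Let $\sigma_i=s_i(x_*)/s_i$, $\Psi=\sum_iw_i\sigma_i$ and $H=\sum_iw_i\delta_i^2/\rho_i$. By (2), $\eta c=A^TD^{-1}\nu$. Hence

$$\eta(f-f^+)=H>0,\qquad\eta(f-f_*)=\sum_i\nu_i(1-\sigma_i),\qquad\sum_i\nu_i\le\sqrt{mH}.$$

Let $\gamma=(f-f^+)/(f-f_*)$. Multiplying (20) by $\sigma_i$ and summing gives

$$\Psi^+-(1+2\zeta_k)\Psi\le2\sqrt{mH}-2H/\gamma\le m\gamma-H/\gamma .$$

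Suppose that $f_k-f_*>\epsilon(f_0-f_*)$. Then $\sum_{j<k}\gamma_j\le\log(1/\epsilon)$. Since $\Psi\ge0$, $\Psi_0\le m$ and $\prod_j(1+2\zeta_j)<2$,

$$\sum_{j<k}H_j/\gamma_j\le2m\big(1+\log(1/\epsilon)\big).$$

By the Cauchy–Schwarz inequality, $\sum_{j<k}\sqrt{H_j}=O(\sqrt m\log(1/\epsilon))$.

If the selected index has weight at least $\frac12$, then $H_j\ge1/128$. So there are $O(\sqrt m\log(1/\epsilon))$ such iterations. Every other iteration multiplies a weight by $\frac{35}{32}$, which can happen at most $12\sum_i\log(1/w_{0,i})$ times. $\square$

## 5. Conclusion

The elongation which Coleman and Li introduced to obtain dual feasibility also controls the iteration count of affine scaling. Applied with a fixed factor to all constraints with negative multiplier estimates, it prevents the stepsizes from collapsing. With damping, and under (AS.0), it gives a monotone method which solves convex quadratic programs from any interior point in $O(n\log^2(R/\epsilon))$ iterations. The same estimate gives a first order complexity bound for nonconvex problems.

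The results concern EASM rather than TRAM itself. The damped setting needs an upper estimate of $\log(R/\epsilon)$, and the constants in the proofs are large. We have not addressed second order conditions or fast local convergence, and Theorem 4 shows that the elongation is necessary only in the plain setting. It would be interesting to know whether a descent method of this kind can attain the $\tilde O(\sqrt n)$ dependence of [12].
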